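\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Short Proof of the Hyperbolic Relaxation Gap Estimate]{A Short Proof of the
Relaxation Gap Estimate for Semilinear Hyperbolic Systems in One Space Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mixed-Integer Optimal Control; Hyperbolic PDEs; Sum-Up Rounding; Bounded Variation}

\begin{document}

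\begin{abstract}
For switched semilinear hyperbolic systems on an interval, a theorem of Hante bounds the
$L^1$-distance of two states, on a short time horizon, linearly in the integrated
difference of their relaxed controls. We give an elementary proof that needs no theory of
propagation of singularities. The contraction that constructs the solution also bounds its
total variation, and one Stieltjes integration by parts then gives the estimate. We assume
nonvanishing Lipschitz speeds, linear boundary coupling, data of bounded variation, a
piecewise smooth ordinary control, and sources that are locally Lipschitz in state and
control and vanish at the zero state. The constant is uniform over all measurable relaxed
controls. If the sources are globally Lipschitz in the state, uniformly along the ordinary
control, the horizon is arbitrary for any number of equations.
\end{abstract}

\maketitle

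\section{Introduction}
Valves in a pipeline and speed signs on a highway have finitely many settings, while the
flows they act on are described by hyperbolic partial differential equations (PDEs).
Choosing the settings over time, possibly along with continuous inputs, is a
\emph{mixed-integer optimal control problem}. One way to avoid a combinatorial search is to
optimize over convex combinations of the settings and to round afterwards. Rounding on a
grid of width $\Delta t$ changes the time integral of the control by
$\mathcal{O}(\Delta t)$. The question is whether the state changes by no more than that.

For ordinary differential equations, Sager, Bock and Diehl \cite{SBD} answered this by
integration by parts and Gronwall's lemma. Hante and Sager \cite[Lemma~4]{HS} carried the
argument over to semilinear evolution equations. They assume that the integrand in the
variation of constants formula is piecewise differentiable in the state space, with bounded
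derivative. This is too much to ask when jumps are transported: a moving step function is
nowhere differentiable as a curve in $L^1$. Manns and Kirches \cite{MK} later proved
convergence of the states without differentiability assumptions, but to our knowledge their
argument does not give a linear rate.

For semilinear hyperbolic systems on an interval, with piecewise $W^{1,1}$ data, piecewise
smooth controls and a short horizon, the linear estimate is the main theorem of Hante
\cite[Theorem~7]{Hante}. We know of no proof other than the one given there. It tracks all
characteristics that issue from discontinuities, from their reflections and from their
crossings, and it applies a regularity theorem of Oberguggenberger \cite{Ober} in the
regions between them. It then integrates by parts along each characteristic and treats the
boundary by induction over the reflections.

Here we prove that theorem without locating any discontinuity and without differentiating
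the solution. The point is that integration by parts only needs the integrand to have
\emph{bounded variation as a curve in $L^1$}, and that this much regularity comes out of
the existence proof. Besides the contraction principle and Gronwall's lemma, we use only
textbook facts on functions of bounded variation in one variable. The argument also gives
somewhat more: the data need only have bounded variation, the relaxed controls need only be
measurable, and the constant depends on neither of the two relaxed controls.

The individual tools are known. The last step follows the pattern of \cite{SBD,HS}. The
reduction of linear transport to a difference equation is classical, see \cite{CK} and
\cite[Section~3.1]{CFMS}. Combining $L^1$ estimates with bounds on the total variation is
standard for balance laws, see \cite{Bressan} and, for coupling through the boundary,
\cite{CG}. In semigroup terms, we let the Favard class \cite[Section~II.5]{EN} take the
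place of the domain of the generator. Our contribution is to combine these tools into a
short proof, which does not rely on the results of the papers just mentioned.

Section~\ref{sec:problem} fixes the problem and the notion of solution.
Section~\ref{sec:estimates} proves two lemmas and the estimate, and deduces the rate for
rounding. Section~\ref{sec:example} treats an example, and Section~\ref{sec:conclusion}
concludes.

\section{Problem Formulation and Relaxation}\label{sec:problem}
We work in the setting of \cite{Hante}. Let $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ be
continuous on $[0,L]$, with $\lambda_i<0$ for $i\le r$ and $\lambda_i>0$ for $i>r$. Let
$U,V$ be normed spaces and $f\colon\RR^n\times U\times V\to\RR^n$. The discrete control has
the values $v^1,\ldots,v^M\in V$, and we write $f_j(y,u)=f(y,u,v^j)$. Given an ordinary
control $u\colon[0,T]\to U$ and a measurable relaxed control
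$\beta\colon[0,T]\to[0,1]^M$, the state obeys
\begin{equation}\label{eq:pde}
 y_t+\Lambda(x)y_x=\sum_{j=1}^M\beta_j(t)f_j(y,u(t))\quad\text{on }(0,T)\times(0,L).
\end{equation}
Split $y=(y^-,y^+)$ after the $r$-th component and put
$y^\out(t)=(y^-(t,0),y^+(t,L))$. With a matrix $G\in\RR^{n\times n}$, the boundary and
initial conditions are
\begin{equation}\label{eq:data}
 (y^-(t,L),y^+(t,0))=G\,y^\out(t)+d(t),\qquad y(0,\cdot)=\bar y.
\end{equation}
The cost to be minimized is $J(y)=\int_0^Lg(y(T,x))\,dx$. In the mixed-integer problem
$\beta(t)$ is a coordinate vector, which selects one of the $v^j$. The relaxed problem only
requires $\sum_j\beta_j(t)=1$. The two are linked by sum-up rounding, which we need only
for Proposition~\ref{prop:gap} and the example.

\begin{lemma}[{\cite[Theorem~5]{SBD}}]\label{lem:sur}
Let $M\ge2$ and let $\beta\colon[0,T]\to[0,1]^M$ be measurable with $\sum_j\beta_j=1$. For
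every grid on $[0,T]$ with steps at most $\Delta t$ there is
$\alpha\colon[0,T]\to\{0,1\}^M$, constant on each grid interval, such that
$\sum_j\alpha_j=1$ and
\[
 \Big|\int_0^t(\beta_j-\alpha_j)\,ds\Big|\le(M-1)\Delta t,
 \qquad t\in[0,T],\quad j=1,\ldots,M.
\]
\end{lemma}

We write $|\cdot|$ for the $\ell^1$-norm on $\RR^n$ and $\|\cdot\|$ for the $L^1$-norm of a
function of one variable. Let $X=L^1(0,L;\RR^n)$ and $Y=C([0,T];X)$, with
$\|y\|_Y=\sup_t\|y(t)\|$.

Solutions are defined along characteristics. The time that the $i$-th characteristic takes
from its inflow end to $x$ is
\[
 \tau_i(x)=\int_x^L\frac{dx'}{|\lambda_i(x')|}\quad(i\le r),\qquad
 \tau_i(x)=\int_0^x\frac{dx'}{\lambda_i(x')}\quad(i>r).
\]
This is a bi-Lipschitz map of $[0,L]$ onto an interval $[0,\ell_i]$. The characteristic
through $(t,x)$ is $x_i(s)=\tau_i^{-1}(\tau_i(x)-t+s)$, and it starts at time
$t_i^*=\max\{t-\tau_i(x),0\}$. For a bounded Borel source $h$, the solution of
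$y_t+\Lambda y_x=h$ with \eqref{eq:data} is defined by
\begin{equation}\label{eq:char}
 y_i(t,x)=\int_{t_i^*}^th_i(s,x_i(s))\,ds+
 \begin{cases}
  \bar y_i(x_i(0))&\text{if }t_i^*=0,\\
  \big(G\,y^\out(t_i^*)+d(t_i^*)\big)_i&\text{if }t_i^*>0.
 \end{cases}
\end{equation}
This recursion determines $y$ uniquely, since $y_k^\out(t)$ refers back only to
$y^\out(t-\ell_k)$. For bounded $y\in Y$, let $\psi_\beta(y)$ be the function that
\eqref{eq:char} produces from the source $h=\sum_j\beta_jf_j(y,u)$. As in
\cite[(12)--(14)]{Hante}, a \emph{solution} of \eqref{eq:pde}--\eqref{eq:data} is an
essentially bounded $y\in Y$ with $y=\psi_\beta(y)$.

\section{A-priori Estimates via Total Variation}\label{sec:estimates}
We extend each integrable function $w$ on an interval by zero to $\RR$ and denote by
$\TV(w)$ the essential total variation of the extension. Thus jumps at the endpoints are
counted. We use the following standard facts, see \cite[Chapter~3]{AFP}.
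\begin{itemize}
\item[(V1)] $\TV(w)=\sup_{\delta\ne0}\|w(\cdot+\delta)-w\|/|\delta|$. Hence $\TV$ is lower
semicontinuous on $L^1$ and obeys the triangle inequality for sums and for integrals.
\item[(V2)] $\|w\|_\infty\le\TV(w)$. Neither restriction to a subinterval nor a
bi-Lipschitz change of variable increases $\TV$.
\item[(V3)] If $F(0)=0$ and $F$ is $K$-Lipschitz on $\{|y|\le\|w\|_\infty\}$, then
$\TV(F\circ w)\le K\TV(w)$.
\end{itemize}
For a curve $p$ in a normed space, $\Var(p)$ is the supremum of the sums of the norms of
its increments over all partitions of its interval of definition.

\begin{hypothesis}\label{hyp}
The speeds $\lambda_i$ are Lipschitz and do not vanish on $[0,L]$. Each $f_j$ is locally
Lipschitz on $\RR^n\times U$, with $f_j(0,\cdot)=0$. The datum $\bar y$ has bounded
variation, and so does $d$ on bounded intervals. The control $u\colon[0,\infty)\to U$ is
piecewise smooth: each bounded interval splits into finitely many pieces on which $u$ is
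$C^1$ up to the endpoints.
\end{hypothesis}

In particular, $u|_{[0,T]}$ has bounded variation and its range lies in a compact set. So
$f_j$ is Lipschitz on $\{|y|\le\rho\}\times u([0,T])$ for all $\rho$ and $T$.

\begin{remark}
Hypothesis~\ref{hyp} covers \cite[Hypothesis~3]{Hante}. Piecewise $W^{1,1}$ data have
bounded variation. The source is assumed there to be smooth in $y$ and locally Lipschitz in
$u$, and we read these bounds as locally uniform in the other variable. They are used in
this way in \cite{Hante}, and without such uniformity the state is not even well defined.
Indeed, $f_1(y,u)=2yu/(y^2+u^2)$ with $f_1(0,0)=0$ is smooth in each variable separately,
but for $n=M=G=\beta_1=1$, $u(t)=t$ and zero data, both $y=0$ and $y=t$ are solutions.
\end{remark}

The first lemma contains all the work on characteristics and boundary conditions.

\begin{lemma}\label{lem:linear}
Let $z$ be given by \eqref{eq:char} with $h=0$ and bounded Borel data $\bar y$ on $[0,L]$
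and $d$ on $(0,T]$. There is $c\ge1$, depending only on $\Lambda,G,L,T$ and nondecreasing
in $T$, such that for $s,t\in[0,T]$
\begin{align}
 \|z(t)\|&\le c\,(\|\bar y\|+\|d\|),\label{eq:L1}\\
 \TV(z(t))&\le c\,(\TV(\bar y)+\TV(d)),\label{eq:TV}\\
 \|z(t)-z(s)\|&\le c\,(\TV(\bar y)+\TV(d))\,|t-s|.\label{eq:Lip}
\end{align}
Let $S(t)$ be the linear map $\bar y\mapsto z(t)$ for $d=0$. For a bounded Borel source
$h$, the function defined by \eqref{eq:char} is
\begin{equation}\label{eq:duhamel}
 y(t)=z(t)+\int_0^tS(t-s)h(s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
For $h=0$, \eqref{eq:char} says that $z_i(t,x)=a_i(t-\tau_i(x))$, where
$a\colon\RR\to\RR^n$ solves $a=b+Pa$ with
\[
 b_i(\theta)=\begin{cases}
  \bar y_i(\tau_i^{-1}(-\theta)),&\theta\in[-\ell_i,0],\\
  d_i(\theta),&\theta\in(0,T],\\
  0&\text{otherwise},
 \end{cases}
 \qquad
 (Pa)_i(\theta)=\mathbf 1_{(0,T]}(\theta)\sum_{k=1}^nG_{ik}\,a_k(\theta-\ell_k).
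\]
Let $\ell=\min_i\ell_i$. For $m\ge1$, every function in the range of $P^m$ vanishes outside
$((m-1)\ell,T]$. Hence
\[
 a=b+Pb+\dots+P^Nb,\qquad N=\lceil T/\ell\rceil.
\]
The map $P$ consists of translations, a matrix and a restriction, so it is bounded for both
$\|\cdot\|$ and $\TV$. By (V2) we get $\|a\|\le C(\|\bar y\|+\|d\|)$ and
$\TV(a)\le C(\TV(\bar y)+\TV(d))$, where $C$ depends only on $\Lambda,G,L,N$ and is
nondecreasing in $N$. Put $\lambda_*=\max_{i,x}|\lambda_i(x)|$. The substitution
$\theta=t-\tau_i(x)$, together with (V1) and (V2), gives
\[
 \|z(t)\|\le\lambda_*\|a\|,\qquad \TV(z(t))\le\TV(a),\qquad
 \|z(t)-z(s)\|\le\lambda_*\TV(a)\,|t-s|.
\]
This proves \eqref{eq:L1}--\eqref{eq:Lip}.

Now set $w(t,x)=\int_0^t(S(t-s)h(s))(x)\,ds$. By the finite sum above, the integrand is
bounded and Borel in $(s,x)$, so $w(t)$ is also the Bochner integral in $X$. The $i$-th
component of the integrand equals $h_i(s,x_i(s))$ for $s\ge t_i^*$ and
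$\big(G\,(S(t_i^*-s)h(s))^\out\big)_i$ for $s<t_i^*$. The latter integrates over
$(0,t_i^*)$ to $(G\,w^\out(t_i^*))_i$. Thus $w$ satisfies \eqref{eq:char} with zero data,
and \eqref{eq:duhamel} follows by linearity.
\end{proof}

We can now say how short the horizon has to be. Put $A=c\,(\TV(\bar y)+\TV(d))$. We require
that there be $K>0$ such that, with $\gamma=cMK$ and $R=Ae^{\gamma T}$,
\begin{equation}\label{eq:horizon}
 f_j(\cdot,u(t))\text{ is $K$-Lipschitz on }\{|y|\le R\}
 \quad\text{for all $j$ and all $t\in[0,T]$.}
\end{equation}
\emph{Under Hypothesis~\ref{hyp} this holds for all sufficiently small $T$.} Indeed, let
$c_1,A_1$ be the values of $c,A$ for $T=1$, and let $K$ be a Lipschitz constant for
$|y|\le2A_1$ and $t\le1$. If $T\le\min\{1,(\log2)/(c_1MK)\}$, then $R\le2A_1$. Note that
\eqref{eq:horizon} does not involve $\beta$.

\begin{lemma}\label{lem:solution}
Assume Hypothesis~\ref{hyp} and \eqref{eq:horizon}. For each measurable
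$\beta\colon[0,T]\to[0,1]^M$, problem \eqref{eq:pde}--\eqref{eq:data} has exactly one
solution $y=y(u,\beta)$. For $s,t\in[0,T]$ it satisfies
\begin{equation}\label{eq:reg}
 \|y(t)\|_\infty\le\TV(y(t))\le R,\qquad \|y(t)-y(s)\|\le(1+\gamma L)R\,|t-s|.
\end{equation}
\end{lemma}

\begin{proof}
The set $\Bcal=\{y\in Y:\TV(y(t))\le Ae^{\gamma t}\text{ for all }t\}$ contains $0$ and is
closed by (V1). Let $y\in\Bcal$ and $h=\sum_j\beta_jf_j(y,u)$. Then $|y|\le R$ by (V2).
Since the controls do not depend on $x$, (V3) and \eqref{eq:horizon} give
$c\TV(h(s))\le\gamma Ae^{\gamma s}$ and $c\|h(s)\|\le\gamma LR$. We apply
\eqref{eq:L1}--\eqref{eq:Lip} to the terms of \eqref{eq:duhamel} and obtain, for $s<t$,
\begin{align*}
 \TV(\psi_\beta(y)(t))&\le A+\int_0^t\gamma Ae^{\gamma\sigma}d\sigma=Ae^{\gamma t},\\
 \|\psi_\beta(y)(t)-\psi_\beta(y)(s)\|
 &\le(t-s)\Big(A+\int_0^s\gamma Ae^{\gamma\sigma}d\sigma\Big)
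   +\int_s^tc\|h(\sigma)\|\,d\sigma\\
 &\le(1+\gamma L)R\,(t-s).
\end{align*}
So $\psi_\beta$ maps $\Bcal$ into itself. For $y,\tilde y\in\Bcal$, \eqref{eq:L1} and
\eqref{eq:horizon} give
\begin{equation}\label{eq:volterra}
 \|\psi_\beta(y)(t)-\psi_\beta(\tilde y)(t)\|\le\gamma\int_0^t\|y(s)-\tilde y(s)\|\,ds.
\end{equation}
Hence $\psi_\beta$ is a contraction of $\Bcal$ in the norm $\sup_te^{-2\gamma t}\|y(t)\|$,
and its fixed point satisfies \eqref{eq:reg}. Any two solutions are bounded, so they obey
\eqref{eq:volterra} with some constant in place of $\gamma$. By Gronwall's lemma they
coincide.
\end{proof}

The following theorem contains \cite[Theorem~7]{Hante}.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}, and let $T$ satisfy \eqref{eq:horizon}, as every sufficiently
small $T$ does. There is a constant $\bar C>0$ with the following property. If
$\varepsilon>0$ and $\beta,\tilde\beta\colon[0,T]\to[0,1]^M$ are measurable with
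\begin{equation}\label{eq:close}
 \max_{j=1,\ldots,M}\ \sup_{t\in[0,T]}\Big|\int_0^t(\beta_j-\tilde\beta_j)\,ds\Big|
 \le\varepsilon,
\end{equation}
then
\begin{equation}\label{eq:main}
 \|y(u,\beta)-y(u,\tilde\beta)\|_Y\le\bar C\varepsilon.
\end{equation}
The constant depends on $u$, $T$, the system and its data, but not on $\beta$,
$\tilde\beta$ or $\varepsilon$.
\end{theorem}

\begin{proof}
Write $y=y(u,\beta)$ and $\tilde y=y(u,\tilde\beta)$, and fix $t\in[0,T]$. For $s\in[0,t]$
put
\[
 B_j(s)=\int_0^s(\beta_j-\tilde\beta_j)\,d\sigma,\qquad
 F_j(s)=f_j(y(s),u(s)),\qquad p_j(s)=S(t-s)F_j(s).
\]
By \eqref{eq:duhamel},
\begin{equation}\label{eq:split}
 y(t)-\tilde y(t)=\sum_{j=1}^M\int_0^tB_j'(s)\,p_j(s)\,ds
 +\psi_{\tilde\beta}(y)(t)-\psi_{\tilde\beta}(\tilde y)(t).
\end{equation}
Let $K'$ be a Lipschitz constant of the $f_j$ on $\{|y|\le R\}\times u([0,T])$. From
\eqref{eq:L1} and \eqref{eq:Lip}, and then \eqref{eq:reg} and (V3), we get
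\begin{align*}
 \|p_j(s)-p_j(\sigma)\|&\le c\,\|F_j(s)-F_j(\sigma)\|+c\TV(F_j(\sigma))\,|s-\sigma|\\
 &\le cKR(2+\gamma L)\,|s-\sigma|+cK'L\,\|u(s)-u(\sigma)\|_U.
\end{align*}
Since $p_j(t)=F_j(t)$, it follows that
\[
 \|p_j(t)\|+\Var(p_j)\le C_0:=KLR+cKR(2+\gamma L)T+cK'L\Var(u|_{[0,T]}).
\]
For $\varphi\in X^*$ of norm one, $q=\langle\varphi,p_j\rangle$ is a real function with
$|q(t)|+\Var(q)\le C_0$. The function $B_j$ is Lipschitz, with $B_j(0)=0$ and
$|B_j|\le\varepsilon$ by \eqref{eq:close}. Integration by parts for Riemann--Stieltjes
integrals gives
\[
 \Big|\int_0^tB_j'\,q\,ds\Big|=\Big|B_j(t)q(t)-\int_0^tB_j\,dq\Big|\le C_0\varepsilon.
\]
Taking the supremum over $\varphi$, we see that each integral in \eqref{eq:split} has norm
at most $C_0\varepsilon$. With \eqref{eq:volterra} for $\tilde\beta$ we arrive at
\[
 \|y(t)-\tilde y(t)\|\le MC_0\varepsilon+\gamma\int_0^t\|y(s)-\tilde y(s)\|\,ds,
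 \qquad t\in[0,T].
\]
Gronwall's lemma yields \eqref{eq:main} for any $\bar C\ge MC_0e^{\gamma T}$.
\end{proof}

The rate for the rounding method, \cite[Proposition~8]{Hante}, follows. The relaxed control
no longer has to be piecewise smooth.

\begin{proposition}\label{prop:gap}
Assume Hypothesis~\ref{hyp} and \eqref{eq:horizon}, and let $\beta$ and $\alpha$ be as in
Lemma~\ref{lem:sur}. Then $y(u,\alpha)$ is the state for the discrete control
$v=\sum_j\alpha_jv^j$, and
\[
 \|y(u,\alpha)-y(u,\beta)\|_Y\le\bar C(M-1)\Delta t.
\]
In particular, every cost that is continuous on $Y$ converges to its relaxed value as
$\Delta t\to0$. If $g$ is $K_g$-Lipschitz on $\{|y|\le R\}$, then
\[
 |J(y(u,\alpha))-J(y(u,\beta))|\le K_g\bar C(M-1)\Delta t.
\]
\end{proposition}

\begin{proof}
Use Theorem~\ref{thm:main} with $\tilde\beta=\alpha$ and $\varepsilon=(M-1)\Delta t$. Both
states are bounded by $R$, by \eqref{eq:reg}.
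\end{proof}

\begin{remark}\label{rem:long}
If the maps $f_j(\cdot,u(t))$ are globally Lipschitz, uniformly for $t\in[0,T]$, then
\eqref{eq:horizon} holds however large $T$ and $n$ are. The condition
\cite[(18)]{Hante} that the singular characteristics be nowhere dense, which in
\cite[Remark~10]{Hante} remains to be checked for $n\ge3$, is not needed.

Under Hypothesis~\ref{hyp} alone, fix any $T,\rho>0$. Then \eqref{eq:main} holds, with
$\bar C$ depending also on $\rho$, for all pairs satisfying \eqref{eq:close} whose
solutions exist on $[0,T]$ and are bounded by $\rho$. To see this, replace $f_j(y,u)$ by
$f_j(\pi y,u)$, where $\pi$ clips each component to $[-\rho,\rho]$. The two states also
solve the modified system, which satisfies Hypothesis~\ref{hyp} and \eqref{eq:horizon}.
\end{remark}

\section{Application to a flux switching model}\label{sec:example}
The example in \cite[Section~4]{Hante} is the Jin--Xin approximation \cite{JX} of Burgers'
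equation with a switchable sign of the flux,
\[
 \eta_t+\xi_x=0,\qquad
 \xi_t+\lambda^2\eta_x=\kappa^{-1}\big(\tfrac12v\eta^2-\xi\big),\qquad v(t)\in\{1,-1\},
\]
with constants $\lambda,\kappa>0$ and periodic boundary conditions. In the variables
$y=(\xi-\lambda\eta,\xi+\lambda\eta)$ it takes the form \eqref{eq:pde}--\eqref{eq:data}
with $\Lambda=\diag(-\lambda,\lambda)$, $G=I$ and $d=0$. The sources are polynomials that
vanish at $y=0$. So Hypothesis~\ref{hyp} holds for all initial data of bounded variation.

Let $T$ satisfy \eqref{eq:horizon}, so that $|\eta|\le R/(2\lambda)$ for every relaxed
control. For a bounded target $\bar\eta$, the tracking cost
$J(\eta)=\frac12\int_0^L|\eta(T,x)-\bar\eta(x)|^2dx$ then satisfies
\[
 |J(\eta)-J(\tilde\eta)|\le
 \Big(\frac{R}{2\lambda}+\|\bar\eta\|_\infty\Big)\|\eta(T)-\tilde\eta(T)\|.
\]
By Proposition~\ref{prop:gap}, rounding changes this cost by $\mathcal{O}(\Delta t)$,
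uniformly over all measurable relaxed controls. Both the horizon and the constant depend on
$\kappa$, and we make no claim about the limit $\kappa\to0$.

\section{Conclusions}\label{sec:conclusion}
For the systems considered here, the linear bound on the relaxation gap rests on two
properties of the state: bounded variation in space and Lipschitz continuity in time with
values in $L^1$. On horizons satisfying \eqref{eq:horizon}, the existence proof supplies
both, uniformly in the relaxed control. The position and number of the discontinuities play
no role.

\end{document}
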